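\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Fairness and Truthfulness with Limited Subsidy\\ for Matroidal Valuations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy among agents who share indivisible goods can be removed by subsidies, but subsidies may invite false reports. Goko et al.\ showed that this conflict can be resolved when valuations are matroidal and items may be left unallocated: a polynomial-time mechanism is truthful, utilitarian optimal, and envy-free, pays each of the $n$ agents $0$ or $1$, and pays at most $n-1$ in total. We give a short and elementary proof of their theorem. The idea is to cap all valuations at a common level $k$. An agent's utility exceeds $k$ exactly when the optimal capped welfare reaches, and the optimal uncapped welfare exceeds, a threshold that does not depend on her report. Truthfulness then follows by comparing welfare, as for the VCG mechanism. Beyond basic properties of matroids, we use only Edmonds' matroid partition algorithm, and only for the running time.
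\end{abstract}

\section{Introduction}
Suppose that a laboratory divides the time slots of an instrument among research teams. Each team can use only certain combinations of slots and wants as many usable slots as possible. If two teams need the same slot, one of them will envy the other, and the laboratory may offer it a small grant as compensation. But a team might then ask for a slot that it does not need, in the hope of being compensated. Can the laboratory use the slots efficiently, remove all envy, and obtain honest reports on a small budget?

Goko, Igarashi, Kawase, Makino, Sumita, Tamura, Yokoi, and Yokoo~\cite{Goko} proved that it can, provided that the valuations are \emph{matroidal}, i.e., rank functions of matroids, and that items may be left unallocated. Their \emph{subsidized egalitarian} (SE) mechanism chooses a clean Lorenz dominating allocation. It pays one dollar to each agent whose bundle is as small as it can be in such an allocation and is smaller than someone else's bundle.

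The analysis in~\cite{Goko} is much longer than this description.\footnote{Our comparisons with~\cite{Goko}, and all statement numbers, refer to the arXiv version of May 2021.} It shows that the size vectors of clean optimal allocations form an M-convex set, and applies a structure theorem of Frank and Murota~\cite{FM}. It then proves three lemmas on how Lorenz dominating allocations change when one valuation is restricted to a set of items (Lemmas 3.9--3.11). Envy-freeness is proved by a case analysis with transfer sequences (Lemma 3.12). Truthfulness is reduced to two further properties, subsidized monotonicity and subsidized faithfulness, which are verified separately (Lemmas 3.15--3.17). In this paper, we give a direct proof that avoids this machinery.

\subsection{Our contributions}
We prove the main theorem of~\cite{Goko} in full, including the running time and the bound $n-1$ on the total subsidy (Theorem~\ref{thm:main}). The theorem and the mechanism are theirs. Our contribution is the analysis.

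We describe the mechanism through the \emph{$k$-welfare}, which is the social welfare after every valuation has been capped at $k$. The mechanism chooses an allocation that maximizes the $k$-welfare for all $k$ at once. An agent with $k$ items is paid if her bundle is not a largest one and her departure would not allow the others to raise their $k$-welfare.

The proof contains a single exchange argument (Lemma~\ref{lem:extend}). It yields the allocation. It also shows that a group of agents that can raise its $k$-welfare can do so with just one additional item. From this we obtain a description of each agent's utility by welfare thresholds (Lemma~\ref{lem:utility}), and both envy-freeness and truthfulness follow in a few lines. In particular, we never track how the allocation changes under a false report. We only evaluate the resulting allocation with the true valuations.

\subsection{Related work}
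The model is that of Halpern and Shah~\cite{HS}. Barman et al.~\cite{BKNS} showed that subsidies of at most $1$ per agent suffice for envy-freeness whenever all marginal values are $0$ or $1$, even without submodularity. Their result does not concern truthfulness.

For matroidal valuations without money, Babaioff et al.~\cite{BEF} proved that Lorenz dominating allocations exist and can be selected truthfully. Benabbou et al.~\cite{BCIZ} independently studied fair and efficient allocations for this class. Later truthfulness arguments, such as those of Barman and Verma~\cite{BV} and Viswanathan and Zick~\cite{VZgeneral}, resemble those of~\cite{BEF,Goko} in passing through reports restricted to a set of items. As noted in~\cite{Goko}, two of the three restriction lemmas there can be imported from~\cite{BEF}. Our proof needs no such lemma.

Several of our ingredients are known. Lemma~\ref{lem:extend} is a standard fact about matroid union (see~\cite[Chapter~42]{Schrijver} for background), and its proof by increasing an overlap is the usual one; compare \cite[Lemma~3.3]{Goko} and \cite[Lemma~3.1]{VZ}. Building the allocation level by level follows the idea of the Yankee Swap algorithm~\cite{VZ}. The description of Lorenz dominance by capped sums is classical in the theory of majorization~\cite{HLP}. Comparing the optimal welfare with and without an agent is the principle of the VCG mechanism~\cite{Vickrey,Clarke,Groves}, and Goko et al.\ already point out an informal analogy between SE and VCG. Finally, Cohen et al.~\cite{CFFKO} showed that VCG with Clarke payments is envy-free when valuations are additive up to a common capacity. We do not use their result, but the common cap plays a similar role here.

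\section{Model}\label{sec:model}
Let $N=\{1,\dots,n\}$ be a set of agents and $M$ a set of $m$ items. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$.

\subsubsection*{Valuation functions}
Every agent $i$ has a \emph{matroidal} valuation $v_i\colon 2^M\to\mathbb{Z}_+$. That is, $v_i$ is submodular, $v_i(\emptyset)=0$, and $v_i(X+e)-v_i(X)\in\{0,1\}$ for all $X$ and $e$. Equivalently, $v_i$ is the rank function of a matroid, whose \emph{independent} sets are the sets $X$ with $v_i(X)=|X|$.

We use the following basic properties. Subsets of independent sets are independent, and every maximal independent subset of $X$ has size $v_i(X)$. If $X$ and $Y$ are independent and $|X|<|Y|$, then $X+e$ is independent for some $e\in Y\setminus X$ (\emph{augmentation}). For an integer $k\ge0$, the \emph{capped} valuation $\min\{v_i,k\}$ is matroidal, and its independent sets are those of $v_i$ with at most $k$ items. Algorithms access valuations by value queries.

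\subsubsection*{Allocations}
An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of pairwise disjoint subsets of $M$, which need not cover $M$. It is \emph{clean} if each $A_i$ is independent for $v_i$. It is \emph{utilitarian optimal} if it maximizes the welfare $\sum_{i}v_i(A_i)$. Replacing each bundle by a maximal independent subset preserves the welfare. Hence the clean utilitarian optimal allocations are the clean allocations with the most items, and the following classical algorithm finds one.

\begin{theorem}[Edmonds~\cite{Edmonds}; see {\cite[Chapter~42]{Schrijver}}]\label{thm:edmonds}
Given $n$ matroids on $M$ by rank oracles, one can find in polynomial time pairwise disjoint sets of maximum total size such that the $i$th set is independent in the $i$th matroid.
\end{theorem}

For $S\subseteq N$ and an integer $k\ge0$, define the \emph{$k$-welfare} of $S$ and its optimum by
\[
w_k(A,S)=\sum_{h\in S}\min\{v_h(A_h),k\},
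\qquad
W_k(S)=\max_{A}\,w_k(A,S),
\]
where $A$ ranges over all allocations. We say that $A$ is \emph{$k$-optimal for $S$} if $w_k(A,S)=W_k(S)$. A cap $k\ge m$ has no effect, so $W_m(N)$ is the optimal welfare. We call $A$ \emph{egalitarian} if it is clean and $k$-optimal for $N$ for every $k\ge0$.

\subsubsection*{Fairness with a subsidy}
An \emph{outcome} $(A,p)$ consists of an allocation and a subsidy vector $p\in\mathbb{R}_+^n$. The utility of agent $i$ is $v_i(A_i)+p_i$. The outcome is \emph{envy-free} if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.

\subsubsection*{Mechanisms}
A \emph{mechanism} maps each profile of reported matroidal valuations to an outcome. It is envy-free, or utilitarian optimal, if all its outcomes are so for the reported profile. It is \emph{truthful} if $v_i(A_i)+p_i\ge v_i(A'_i)+p'_i$ whenever $(A,p)$ is its outcome for a profile $(v_1,\dots,v_n)$ and $(A',p')$ is its outcome after $v_i$ alone is replaced by another matroidal valuation.

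\section{Matroidal valuations}\label{sec:main}
This section proves the following theorem.

\begin{theorem}[Goko et al.~{\cite[Theorem~3.1]{Goko}}]\label{thm:main}
When valuations are matroidal, some polynomial-time mechanism is truthful, utilitarian optimal, and envy-free, pays every agent either $0$ or $1$, and pays at most $n-1$ in total.
\end{theorem}

We use the mechanism below. Appendix~\ref{app:same} shows that it coincides with the SE mechanism of~\cite{Goko}, so we keep the name. The proof of Theorem~\ref{thm:main} does not depend on the appendix.

\begin{tcolorbox}[title=Subsidized Egalitarian (in terms of capped welfare), left=0mm]
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Choose any egalitarian allocation $A$.
\item For each $i\in N$, set $p_i=1$ if $A$ is $|A_i|$-optimal for $N-i$ and $|A_i|<\max_{h\in N}|A_h|$. Otherwise, set $p_i=0$.
\end{enumerate}
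\end{tcolorbox}

The next example, a variant of~\cite[Example~1.1]{CFFKO}, shows why the test in Step~2 uses a cap.

\begin{example}
Let $M=\{e_1,e_2,e_3,e_4\}$, and consider three agents with $v_1(X)=|X\cap\{e_1,e_2\}|$, $v_2=\min\{v_1,1\}$, and $v_3(X)=|X\cap\{e_3,e_4\}|$. The allocation $(\{e_1\},\{e_2\},\{e_3,e_4\})$ is egalitarian. It is $1$-optimal for every set of agents, so agents $1$ and $2$ are both paid. Without the cap, agent $2$ would fail the test, because agent $1$ could use her item. Only agent $1$ would be paid, and agent $2$ would envy her.
\end{example}

An egalitarian allocation is $m$-optimal for $N$, and hence utilitarian optimal. Every subsidy is $0$ or $1$, and an agent with a largest bundle is not paid, so the total is at most $n-1$. It remains to show that the mechanism is well defined and runs in polynomial time (Lemma~\ref{lem:poly}), is envy-free (Lemma~\ref{lem:EF}), and is truthful (Lemma~\ref{lem:truthful}).

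\subsection{Structure of egalitarian allocations}
We begin with the exchange argument. It holds for any set of agents with matroidal valuations, and we will apply it to capped valuations.

\begin{lemma}\label{lem:extend}
Given a clean allocation $A$, one can find in polynomial time a clean utilitarian optimal allocation $B$ such that
\begin{enumerate}[label={\rm(\roman*)}]
\item $|B_h|\ge|A_h|$ for every agent $h$, and
\item every item allocated in $A$ is allocated in $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with any clean utilitarian optimal $B$ (Theorem~\ref{thm:edmonds}). If $|B_h|<|A_h|$ for some $h$, then $B_h+e$ is independent for some $e\in A_h\setminus B_h$. Give $e$ to $h$, taking it from its current owner, if any. If some $e\in A_h$ is unallocated in $B$, replace $B_h$ by a maximal independent subset of $B_h+e$ that contains the independent set $(A_h\cap B_h)+e$. The new bundle has size $v_h(B_h+e)\ge|B_h|$.

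Both operations keep $B$ clean and optimal, and both increase $\sum_h|A_h\cap B_h|$. After at most $m$ operations neither applies, which means that (i) and (ii) hold.
\end{proof}

Property (i) gives the allocation in Step~1.

\begin{lemma}\label{lem:poly}
An egalitarian allocation exists, and the SE mechanism can be implemented in polynomial time.
\end{lemma}
\begin{proof}
Let $A^0$ be the empty allocation. For $k=1,\dots,m$, the allocation $A^{k-1}$ is clean for the valuations capped at $k$. Apply Lemma~\ref{lem:extend} to it with these valuations, and call the result $A^k$. Bundle sizes never decrease, so $w_k(A^m,N)\ge w_k(A^k,N)=W_k(N)$ for all $k\le m$. Thus $A^m$ is egalitarian. Step~2 requires only the $n$ numbers $W_{|A_i|}(N-i)$, which Theorem~\ref{thm:edmonds} provides.
\end{proof}

Property (ii) shows that a group that can improve needs only one more item to do so.

\begin{lemma}\label{lem:one}
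If a clean allocation $A$ is not $k$-optimal for $S$, then there is an item $e$ such that $S$ can obtain $k$-welfare greater than $w_k(A,S)$ using only items of $\bigl(\bigcup_{h\in S}A_h\bigr)+e$.
\end{lemma}
\begin{proof}
Keep only the agents in $S$, cap their valuations at $k$, and cut each $A_h$ down to $\min\{|A_h|,k\}$ items. This gives a clean allocation of $w_k(A,S)$ items that is not optimal. By Lemma~\ref{lem:extend}(ii), another clean allocation of this instance uses all these items and at least one new item. Discard all the new items but one.
\end{proof}

We can now describe the utilities. Condition (b) below will give envy-freeness, and condition (c) will give truthfulness. Define the threshold
\[
c_i(k)=W_k(N-i)+k,
\]
and note that it does not depend on $v_i$.

\begin{lemma}\label{lem:utility}
Let $(A,p)$ be an outcome of the SE mechanism. For every agent $i$ and every integer $k\ge0$, the following are equivalent:
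\begin{enumerate}[label={\rm(\alph*)}]
\item $|A_i|+p_i>k$;
\item $|A_i|\ge k$, the allocation $A$ is $k$-optimal for $N-i$, and $k<\max_h|A_h|$;
\item $W_k(N)\ge c_i(k)$ and $W_m(N)>c_i(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a)$\Leftrightarrow$(b). If $k>|A_i|$, both are false. If $k=|A_i|$, the equivalence is Step~2. If $k<|A_i|$, then (a) holds, and for (b) we need only show that $A$ is $k$-optimal for $N-i$. If it were not, then by Lemma~\ref{lem:one} these agents could raise their $k$-welfare with one more item $e$. Agent $i$ could keep $A_i-e$, which is worth at least $k$ to her. This would raise the $k$-welfare of $N$, contrary to Step~1.

(b)$\Leftrightarrow$(c). Since $A$ is egalitarian,
\[
W_k(N)=w_k(A,N-i)+\min\{|A_i|,k\}\le W_k(N-i)+k=c_i(k),
\]
with equality exactly when the first two conditions of (b) hold. In that case
\[
W_m(N)-c_i(k)=\sum_{h\in N}\bigl(|A_h|-\min\{|A_h|,k\}\bigr),
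\]
which is positive exactly when the third condition holds.
\end{proof}

Condition (c) does not mention $A$. Hence the utilities are the same for every choice in Step~1, which recovers~\cite[Proposition~3.7]{Goko}.

\subsection{Envy-freeness of the SE mechanism}
The point of the next proof is that an agent with two disjoint bundles to choose from can spare any single item.

\begin{lemma}\label{lem:EF}
Every outcome $(A,p)$ of the SE mechanism is envy-free.
\end{lemma}
\begin{proof}
Let $i\ne j$ and $k=v_i(A_j)+p_j-1$. We must show that $|A_i|+p_i>k$, and may assume $k\ge0$. We have $v_i(A_j)\ge k$ and $|A_j|+p_j>k$. By Lemma~\ref{lem:utility}, condition (b) holds for $j$: we have $|A_j|\ge k$, the allocation $A$ is $k$-optimal for $N-j$, and $k<\max_h|A_h|$. It suffices to verify the first two conditions of (b) for $i$.

First, $|A_i|\ge k$, since otherwise giving $A_j$ to $i$ would raise the $k$-welfare of $N-j$.

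Second, $A$ is $k$-optimal for $S=N\setminus\{i,j\}$. Otherwise, by Lemma~\ref{lem:one}, the agents in $S$ could raise their $k$-welfare with one more item $e$. Agent $i$ could take one of $A_i$ and $A_j$ that does not contain $e$, and both are worth at least $k$ to her. This would again raise the $k$-welfare of $N-j$. As $|A_j|\ge k$, we conclude that
\[
w_k(A,N-i)=W_k(S)+k\ge W_k(N-i),
\]
so $A$ is $k$-optimal for $N-i$.
\end{proof}

\subsection{Truthfulness of the SE mechanism}
Finally, we use the allocation produced by a false report to verify condition (c) for the true profile.

\begin{lemma}\label{lem:truthful}
The SE mechanism is truthful, however the allocation in Step~1 is chosen.
\end{lemma}
\begin{proof}
Let $(A,p)$ be the outcome when agent $i$ reports her true valuation $v_i$, and let $(A',p')$ be the outcome when she reports $v'_i$. We write $w$ and $W$ for the first profile and $W'$ for the second. The thresholds $c_i(\cdot)$ are the same in both. Put
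\[
k=v_i(A'_i)+p'_i-1,
\qquad
d=|A'_i|-v_i(A'_i)\ge0 .
\]
We must show that $|A_i|+p_i>k$, and may assume $k\ge0$. Since $|A'_i|+p'_i>k+d\ge k$, we can apply Lemma~\ref{lem:utility} to the second profile at the levels $k$ and $k+d$. This gives
\[
W'_k(N)\ge c_i(k)
\qquad\text{and}\qquad
W'_m(N)>c_i(k+d)\ge c_i(k)+d,
\]
where the last inequality holds because $W_{k+d}(N-i)\ge W_k(N-i)$.

Now evaluate $A'$ with $v_i$ in place of $v'_i$. Its $k$-welfare does not change, because both valuations give $A'_i$ a value of at least $k$. Its uncapped welfare drops by $d$. Therefore
\begin{align*}
W_k(N)&\ge w_k(A',N)=W'_k(N)\ge c_i(k),\\
W_m(N)&\ge w_m(A',N)=W'_m(N)-d>c_i(k).
\end{align*}
This is condition (c) of Lemma~\ref{lem:utility} for the first profile, so $|A_i|+p_i>k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
We have reproved the theorem of Goko et al.\ for matroidal valuations by viewing their mechanism as a welfare maximizer at every cap simultaneously. The exchange argument supplies two facts: one allocation is optimal at all caps, and a group that can improve can do so with one more item. Envy-freeness and truthfulness then follow by comparing welfare. It would be interesting to know whether thresholds of this kind also lead to truthful mechanisms with small subsidies for other classes of valuations.

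\appendix

\section{The two descriptions of the SE mechanism agree}\label{app:same}
For $x\in\mathbb{Z}_+^n$ and $0\le t\le n$, let $L_t(x)$ be the sum of the $t$ smallest entries of $x$. An allocation $A$ is \emph{Lorenz dominating} if its value vector $(v_h(A_h))_{h\in N}$ maximizes every $L_t$ among the value vectors of all allocations. The mechanism in~\cite{Goko} chooses any clean Lorenz dominating allocation $A$. It pays agent $i$ exactly when $|A_i|<\max_h|A_h|$ and no clean Lorenz dominating allocation gives her fewer than $|A_i|$ items. The following proposition identifies it with the mechanism of Section~\ref{sec:main}.

\begin{proposition}
For matroidal valuations, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item A clean allocation is egalitarian if and only if it is Lorenz dominating.
\item Let $A$ be egalitarian and $k=|A_i|$. Then $A$ is $k$-optimal for $N-i$ if and only if $|B_i|\ge k$ for every egalitarian allocation $B$.
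\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $T_k(x)=\sum_h\min\{x_h,k\}$. We have $T_k(x)\le L_t(x)+(n-t)k$, with equality if the $t$ smallest entries are at most $k$ and the others are at least $k$. Hence
\[
T_k(x)=\min_{0\le t\le n}\bigl(L_t(x)+(n-t)k\bigr),
\qquad
L_t(x)=\max_{k\in\mathbb{Z}_+}\bigl(T_k(x)-(n-t)k\bigr).
\]
So a value vector maximizes every $T_k$ if and only if it maximizes every $L_t$.

(ii) If $A$ is $k$-optimal for $N-i$, then $W_k(N)=W_k(N-i)+k$. Every allocation that is $k$-optimal for $N$ must then give agent $i$ a value of at least $k$.

Conversely, suppose that $A$ is not $k$-optimal for $N-i$. Then $k\ge1$. Consider the instance in which $v_i$ is capped at $k-1$ and all other valuations are capped at $k$. By Lemma~\ref{lem:one}, the agents in $N-i$ can obtain $k$-welfare at least $W_k(N)-k+1$ while leaving $k-1$ items of $A_i$ to agent $i$. Thus this instance has optimal welfare at least $W_k(N)$.

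Cut each $A_h$ down to $\min\{|A_h|,k-1\}$ items, and apply Lemma~\ref{lem:extend} in this instance. The resulting allocation $C$ is $k$-optimal for $N$ under the original valuations, and $|C_i|\le k-1$. It is also $t$-optimal for $N$ for every $t<k$, because $|C_h|\ge\min\{|A_h|,k-1\}$ for all $h$. Continuing the construction of Lemma~\ref{lem:poly} from $A^k=C$, we obtain an egalitarian allocation $B$ with $|B_h|\ge|C_h|$ for all $h$. If $|B_i|\ge k$, then $w_k(B,N)>w_k(C,N)=W_k(N)$, which is impossible. Hence $|B_i|<k$.
\end{proof}

\end{document}
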